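# Asymptotic Convergence of Nonlinear Contraction Cocycles in Hilbert Space

Claude

*Autonomous unpublished manuscript*

Let $S$ be a cocycle of nonexpansive mappings of a closed convex subset of a separable Hilbert space, over an ergodic flow. Either its solutions tend to infinity in probability, or on their bounded part they are weakly asymptotic in probability to orbits of a cocycle of affine isometries. No equilibrium and no compactness are assumed. It follows that a strictly monotone Lipschitz equation with additive white noise either escapes to infinity or converges weakly in probability to a unique stationary solution. Steepest descent with stationary ergodic square-integrable forcing converges weakly in probability if one solution is bounded in probability. For a semigroup with a paramonotone generator, the orbits either converge weakly or tend to infinity.

## Introduction

Let $A$ be a maximal monotone operator on a real Hilbert space $H$, and $S$ the contraction semigroup it generates. In the terminology of Bruck [6], $A$ is *firmly positive* if it has a zero $y_0$ such that $v\in Ax$ and $(v,x-y_0)=0$ imply $0\in Ax$. It is *demipositive* if, in addition, $0\in Ax$ whenever $x_n\rightharpoonup x$, $v_n\in Ax_n$ is bounded, and $(v_n,x_n-y_0)\to0$. Bruck proved that the orbits of a demipositive generator converge weakly, and that the limit defines a nonexpansive retraction onto $A^{-1}(0)$.

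That theorem needs an autonomous equation, an equilibrium, and a closure condition in the weak topology. Theorem 1 below describes the weak asymptotic behavior with none of the three: the equation may depend on time in any stationary ergodic way. Theorem 2 deduces Bruck's conclusion, in probability, for systems that do not escape and have no distinct complete orbits at constant distance. It also allows such orbits when their difference is constant, provided one solution is bounded in probability. For semigroups we obtain convergence under firm positivity alone, and an alternative in which no zero is assumed (Theorem 3).

The closest earlier results are the following. Bruck [7] and Pazy [19] characterized weak convergence by properties of the orbit, and [7] gives conditions under which a weak limit set is invariant; see [20] for a survey and [4] for a recent version in spaces of measures. Dafermos and Slemrod [11] showed that a semigroup acts isometrically on the limit set of a precompact orbit. Foguel [14] treated weak limits for linear contractions. Without a condition on $A$, the time averages of bounded orbits converge weakly [2]. Baillon and Haraux [3] extended Bruck's theorem on steepest descent to periodic forcing. For random equations, ergodic behavior has been obtained from monotonicity together with a compact embedding [15], and convergence to a single random point from an order structure [13].

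The difficulty is that a nonexpansive mapping need not be weakly continuous. We use Schoenberg's Gaussian kernel [21] to turn pullback solutions, in the sense of [1], into curves on the unit sphere of another Hilbert space. Dini's theorem shows that inner products are conserved along the weak limits of these curves. Young measures then turn this into a statement about $S$ itself.

Convergence in probability cannot be improved to almost sure convergence in Theorem 2. Also, Theorem 1 of [6] covers certain nonmonotone operators, about which we say nothing.

## 1. Weak Limit Sets

Except in Theorem 3, $H$ is a separable real Hilbert space. $C\subset H$ is nonempty, closed and convex. Time runs through $\mathbb T=\mathbb R$ or $\mathbb Z$, and $(\theta_t)_{t\in\mathbb T}$ is a group of measure-preserving transformations of a probability space $(\Omega,\mathcal F,P)$. We assume that it is ergodic: a random variable which is a.s. invariant under each $\theta_t$ is a.s. constant.

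**DEFINITION.** A *contraction cocycle* is a family of nonexpansive mappings $S(t,\omega):C\to C$, $t\ge0$, pointwise measurable in $\omega$, such that
$$S(0,\omega)=I,\qquad S(t+s,\omega)=S(t,\theta_s\omega)S(s,\omega).$$
A *state* is a measurable $x:\Omega\to C$, and its *solution* is $x(t)=S(t,\omega)x(\omega)$. A state $q$ is *stationary* if $S(t,\omega)q(\omega)=q(\theta_t\omega)$ a.s. for each $t\ge0$. The cocycle *escapes* if $\|x(t)\|\to\infty$ in probability for one, and hence every, state.

A semigroup is the case where $\Omega$ is a point. Real random variables $f_t$ *vanish on the bounded part* of $x(t)$ if
$$\lim_{t\to\infty}P\{\|x(t)\|\le R,\ |f_t|>\varepsilon\}=0\qquad\text{for all }R,\varepsilon>0.$$
If $x(t)$ is bounded in probability, this just says that $f_t\to0$ in probability. We write $y_t\rightharpoonup y$ *in probability* if $(y_t-y,w)\to0$ in probability for every $w\in H$.

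A closed set $\Lambda(\omega)$ is *random* if $\{\Lambda\cap B\ne\varnothing\}$ is measurable for every open $B$. If it is a.s. nonempty, there is a sequence of measurable selections a.s. dense in it [8, Chap. III]. The suprema, projections and minimizers used below can be computed from such a sequence and are therefore measurable.

**THEOREM 1.** *Suppose $S$ does not escape. Then there is a random nonempty closed convex set $\Lambda(\omega)\subset C$, with closed affine hull $Z(\omega)$, which has the following properties.*

(a) *For each $t\ge0$, a.s., $S(t,\omega)$ maps $\Lambda(\omega)$ isometrically onto $\Lambda(\theta_t\omega)$ and extends to an affine isometry $U(t,\omega)$ of $Z(\omega)$ onto $Z(\theta_t\omega)$. Each stationary state lies a.s. in $\Lambda$.*

(b) *Let $\psi:\Omega\times H\to[0,1]$ be measurable in the first variable and weakly continuous in the second, with $\psi(\omega,\cdot)=0$ on $\Lambda(\omega)$. Then $\psi(\theta_t\omega,x(t))$ vanishes on the bounded part of every solution $x(t)$.*

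(c) *There are nonexpansive mappings $W(\omega):C\to Z(\omega)$, measurable in $\omega$ and equal to the identity on $\Lambda(\omega)$, such that for each $t\ge0$*
$$W(\theta_t\omega)S(t,\omega)=U(t,\omega)W(\omega)\quad\text{a.s.}\tag{1.1}$$
*For every state $x$ and every $w\in H$, the quantity $\big(x(t)-U(t,\omega)W(\omega)x(\omega),\,w\big)$ vanishes on the bounded part of $x(t)$.*

The proof needs some preparation. The formula
$$(T_tx)(\omega)=S(t,\theta_{-t}\omega)\,x(\theta_{-t}\omega)$$
defines a semigroup on the set of states, and $x(t)=(T_tx)\circ\theta_t$.

By [21] there are a Hilbert space $G$ and a map $g:H\to G$ with total range such that
$$(g(y),g(z))=e^{-\|y-z\|^2}.$$
Since $g$ is continuous, $G$ is separable. For a state $x$, let $\hat x_t=g(T_tx)$, a unit vector of $L^2(\Omega;G)$. As $S$ is nonexpansive and $\theta_h$ preserves $P$,
$$(\hat x_{s+h},\hat y_{t+h})\ge(\hat x_s,\hat y_t)\qquad(s,t,h\ge0).\tag{1.2}$$

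All ultrafilters on $\mathbb T$ will be assumed to contain every half-line $[a,\infty)$. A *limit curve* is a function
$$u(s)=w\text{-}\lim_{t,\,\mathcal U}\hat x_{t+s}\qquad(s\in\mathbb T),$$
where $x$ is a state and $\mathcal U$ an ultrafilter.

**LEMMA 1.** *If $x$ is a state and $v$ is a limit curve of any state, then*
$$\lim_{t\to\infty}\ \sup_{h\ge0}\big|(\hat x_{t+h},v(h))-(\hat x_t,v(0))\big|=0.\tag{1.3}$$
*Consequently $(u(h),v(h))=(u(0),v(0))$ for any two limit curves and all $h\ge0$.*

*Proof.* Let $v$ come from the state $y$. By (1.2), $\kappa(a,b)=\lim_{r\to\infty}(\hat y_{r+a},\hat y_{r+b})$ exists. This kernel is positive semidefinite and depends only on $a-b$. Choose a Hilbert space $K$, spanned by unit vectors $V(a)$, $a\in\mathbb T$, with $(V(a),V(b))=\kappa(a,b)$. Weak lower semicontinuity of the norm gives
$$\Big\|\sum c_iv(t+a_i)\Big\|\le\Big\|\sum c_iV(a_i)\Big\|$$
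for all finite sums and all $t$. Hence for each $t\ge0$ there is $\xi_t\in K$ with $\|\xi_t\|\le1$ and
$$(\xi_t,V(a))=(\hat x_t,v(t+a))\qquad\text{for all }a.$$

Passing to the limit in (1.2) shows that the right side increases with $t$. So $\xi_t$ converges weakly to some $\xi$. Let $Q$ be the weak closure of $\{V(a)\}$, a weakly compact set. On $Q$ the weakly continuous functions $(\xi_t,\cdot)$ increase to the weakly continuous function $(\xi,\cdot)$. By Dini's theorem the convergence is uniform on $Q$.

The difference in (1.3) equals $(\xi_{t+h}-\xi_t,V(-t))$, so (1.3) follows. The last assertion is obtained by taking the limit along the ultrafilter which defines $u$. Q.E.D.

Let $M=\{\lambda g(z):0\le\lambda\le1,\ z\in C\}$, with the weak topology of $G$. If $\|z_n\|\to\infty$, then $g(z_n)\rightharpoonup0$. If $z_n\rightharpoonup z$ and $\|z_n-z\|^2\to\rho$, then $g(z_n)\rightharpoonup e^{-\rho}g(z)$. Thus $M$ is compact and metrizable. For $m=\lambda g(z)\ne0$ we have $\lambda=\|m\|$ and
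$$(m,g(y))/(m,g(0))=e^{2(z,y)-\|y\|^2}.$$
So $z=\zeta(m)$ is determined by $m$, and $\zeta$ is continuous from $M\setminus\{0\}$ to the weak topology of $H$.

We use the compactness theorem for Young measures [10, Chap. 4]. Given random elements $m_t$ of a compact metric space and an ultrafilter $\mathcal U$, there is an a.s. unique random probability measure $\nu_\omega$ such that
$$\lim_{t,\,\mathcal U}E\,F(\omega,m_t(\omega))=E\int F(\omega,m)\,\nu_\omega(dm)$$
for every bounded $F$ which is measurable in $\omega$ and continuous in $m$.

Apply this to $m_t=g(T_{t+s}x)\in M$, and call the result $\nu^s$. Define finite measures on $C$ by
$$\mu^s_\omega(B)=\int_{M\setminus\{0\}}\|m\|\,1_B(\zeta(m))\,\nu^s_\omega(dm).$$
We call $\mu=\mu^0$ a *limit measure*. Each $\mu^s$ is a limit measure as well, since ultrafilters can be translated. Testing with $F(\omega,m)=(m,\phi(\omega))$, where $\phi:\Omega\to G$ is bounded, identifies the corresponding limit curve:
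$$u(s)(\omega)=\int m\,\nu^s_\omega(dm)=\int g(z)\,\mu^s_\omega(dz).\tag{1.4}$$
Supports will always be taken in the norm topology. The weak and norm Borel sets agree by separability.

**LEMMA 2.** *Let $\mu,\mu'$ be limit measures and $h\ge0$. Almost surely, $S(h,\omega)$ is isometric on $\operatorname{supp}\mu_\omega\cup\operatorname{supp}\mu'_\omega$. It carries $\mu_\omega$ to $\mu^h_{\theta_h\omega}$, and maps the support of the former onto that of the latter.*

*Proof.* Write $S$ for $S(h,\omega)$. Let $\mu$ come from $x$ and $\mathcal U$, and let $\pi_\omega$ be the Young measure on $M\times M$ generated along $\mathcal U$ by the pairs $[g(T_tx),g(ST_tx)]$. Its marginals are $\nu^0_\omega$ and $\nu^h_{\theta_h\omega}$. Define $\pi'$ from $\mu'$ in the same way.

Let $\Gamma(\omega)$ be the closure in $M\times M$ of $\{[g(y),g(Sy)]:y\in C\}$. Testing with the distance to $\Gamma(\omega)$ shows that this set a.s. carries $\pi_\omega$ and $\pi'_\omega$. Since $S$ is nonexpansive and the inner product is separately weakly continuous,
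$$(n,n')\ge(m,m')\qquad\text{for }[m,n],[m',n']\in\Gamma(\omega).\tag{1.5}$$
On the other hand, (1.4) and Lemma 1 give
$$E\iint\big\{(n,n')-(m,m')\big\}\,d\pi_\omega\,d\pi'_\omega=(u(h),u'(h))-(u(0),u'(0))=0.$$
The integrand is nonnegative and norm continuous. Hence, a.s., equality holds in (1.5) throughout $\operatorname{supp}\pi_\omega\times\operatorname{supp}\pi'_\omega$. The same is true for the pairs $\pi,\pi$ and $\pi',\pi'$.

In particular $\|n\|=\|m\|$ on $\operatorname{supp}\pi_\omega$. Take a point of this support with $m\neq0$, say $m=\lambda g(z)$ and $n=\lambda g(z_1)$. Applying (1.5) with $[m',n']=[g(z),g(Sz)]$ gives
$$\lambda e^{-\|z_1-Sz\|^2}\ge\lambda,$$
so $z_1=Sz$. Therefore $S$ carries $\mu_\omega$ to $\mu^h_{\theta_h\omega}$. The same reasoning applies to $\pi'$.

Equality in (1.5) now reads $\|Sz-Sz'\|=\|z-z'\|$, and this extends by continuity to the supports of $\mu_\omega$ and $\mu'_\omega$. Finally, an isometric image of a closed subset of $H$ is closed, which gives the assertion about supports. Q.E.D.

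*Proof of Theorem* 1. (a) Let $(B_k)$ be a countable base for the norm topology of $C$. For each $k$, choose countably many limit measures so that the union of the events $\{\mu_\omega(B_k)>0\}$ has the largest possible probability. Let $\Sigma(\omega)$ be the closure of the union of the supports of all the chosen measures. This is a random closed set, and every limit measure satisfies $\operatorname{supp}\mu_\omega\subset\Sigma(\omega)$ a.s.

By Lemma 2, for each $h\ge0$ the mapping $S(h,\omega)$ is a.s. an isometry of $\Sigma(\omega)$ into $\Sigma(\theta_h\omega)$. It is onto, because its image is closed and each chosen $\mu$ equals $(\mu^{-h})^h$.

By ergodicity, $\Sigma$ is a.s. empty or a.s. nonempty. In the first case all limit curves are zero, so $Ee^{-\|T_tx\|^2}\to0$ and $S$ escapes. Thus $\Sigma\ne\varnothing$ a.s. Let $\Lambda$ be its closed convex hull.

Write $S=S(h,\omega)$, and let $y=\sum\lambda_iz_i$ be a convex combination of points of $\Sigma(\omega)$. Then
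$$\begin{aligned}\Big\|Sy-\sum\lambda_iSz_i\Big\|^2&=\sum\lambda_i\|Sy-Sz_i\|^2-\tfrac12\sum\lambda_i\lambda_j\|Sz_i-Sz_j\|^2\\&\le\sum\lambda_i\|y-z_i\|^2-\tfrac12\sum\lambda_i\lambda_j\|z_i-z_j\|^2=0.\end{aligned}$$
Moreover $\|\sum c_iz_i\|^2=-\frac12\sum c_ic_j\|z_i-z_j\|^2$ whenever $\sum c_i=0$. So $S|_\Sigma$ extends to an affine isometry $U(h,\omega)$ of the closed affine hulls, and this extension agrees with $S$ on $\Lambda(\omega)$. A stationary state $q$ has the limit measure $\delta_{q(\omega)}$, so it lies in $\Lambda$.

(b) Put $F(\omega,m)=(m,g(0))\,\psi(\omega,\zeta(m))$ for $m\ne0$, and $F(\omega,0)=0$. This function is continuous on $M$. Its integral against $\nu^0_\omega$ is $\int e^{-\|z\|^2}\psi(\omega,z)\,\mu_\omega(dz)=0$. As the ultrafilter is arbitrary,
$$E\big[e^{-\|T_tx\|^2}\psi(\omega,T_tx)\big]\to0.$$
Replacing $\omega$ by $\theta_t\omega$ proves (b).

(c) Fix $\omega$ for which (a) holds at all integer times. For $y\in C$ and $z\in\Lambda(\omega)$, let
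$$\ell_\omega(y,z)=\lim_{t\to\infty}\|S(t,\omega)y-S(t,\omega)z\|^2,$$
a decreasing limit. Project $S(n,\omega)y$ onto $Z(\theta_n\omega)$. Let $d_n$ be the distance to this projection, and $\eta_n\in Z(\omega)$ its preimage under $U(n,\omega)$. Then
$$\|S(n,\omega)y-S(n,\omega)z\|^2=d_n^2+\|\eta_n-z\|^2.$$
Hence $(\eta_n)$ is bounded, and $(\eta_n,z-z')$ converges for all $z,z'\in\Lambda(\omega)$. So $\eta_n$ converges weakly to a point $W(\omega)y\in Z(\omega)$, and
$$\ell_\omega(y,z)=\rho+\|W(\omega)y-z\|^2\qquad(z\in\Lambda(\omega)),\tag{1.6}$$
where $\rho\ge0$ does not depend on $z$.

As a weak limit of nonexpansive mappings, $W(\omega)$ is nonexpansive, and it fixes $\Lambda(\omega)$ pointwise. Formula (1.6) determines $W(\omega)y$ within $Z(\omega)$. Since $\ell_{\theta_t\omega}(S(t,\omega)y,S(t,\omega)z)=\ell_\omega(y,z)$, we obtain (1.1).

Put $y_t=T_tx$. By (1.1), it remains to show that
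$$1_{\{\|y_t\|\le R\}}\,(y_t-Wy_t,w)\to0\quad\text{in probability.}\tag{1.7}$$
Write $w=w'(\omega)+w''(\omega)$, with $w'$ parallel and $w''$ orthogonal to $Z(\omega)$. Let $z_0$ be a measurable selection of $\Lambda$. Then $(y_t-Wy_t,w'')=(y_t-z_0,w'')$. This part is handled by (b), with $\psi(\omega,z)=\min\{1,|(z-z_0(\omega),w''(\omega))|\}$.

For $w'$, let $\mu$ be a limit measure and $v$ its limit curve. By (1.4) and Lemma 2,
$$(\hat x_{t+h},v(h))=E\int e^{-\|S(h,\omega)y_t-S(h,\omega)z\|^2}\mu_\omega(dz).$$
Letting $h\to\infty$ in (1.3), we find
$$E\int\big(e^{-\ell_\omega(y_t,z)}-e^{-\|y_t-z\|^2}\big)\,\mu_\omega(dz)\to0\qquad(t\to\infty).\tag{1.8}$$
The function $\Delta_t(z)=\|y_t-z\|^2-\ell_\omega(y_t,z)$ is nonnegative on $\Lambda(\omega)$. By (1.6) it is affine, with gradient $-2(y_t-Wy_t)$. When $\|y_t\|\le R$, the integrand in (1.8) is at least $e^{-(R+\|z\|)^2}\Delta_t(z)$.

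Any sequence of times tending to infinity has a subsequence $(t_n)$ along which the inner integrals in (1.8) tend to zero a.s., for all the countably many measures chosen in (a). Fix such an $\omega$, and consider only those $n$ for which $\|y_{t_n}(\omega)\|\le R$. Since $\|Wy-z_0\|\le\|y-z_0\|$, the functions $\Delta_{t_n}$ are uniformly Lipschitz. They therefore tend to zero at each point of the chosen supports, and hence on $\Sigma(\omega)$.

Subtracting their values at two points gives $(y_{t_n}-Wy_{t_n},z-z')\to0$ for $z,z'\in\Sigma(\omega)$. Since $w'(\omega)$ lies in the closed span of these differences, (1.7) follows. Q.E.D.

## 2. Weak Asymptotic Convergence

A *complete orbit over $\omega$* is a function $u:\mathbb T\to C$ with $u(s+h)=S(h,\theta_s\omega)u(s)$ for all $s\in\mathbb T$ and $h\ge0$.

**DEFINITION.** $S$ is *firm* if, for almost every $\omega$, any two complete orbits over $\omega$ which stay at constant distance differ by a constant vector. $S$ is *strict* if, for almost every $\omega$, any two such orbits coincide.

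Neither condition refers to the weak topology or to an equilibrium.

**THEOREM 2.** *Assume one of the following:*

(a) *$S$ is strict and does not escape;*

(b) *$S$ is firm, and $\liminf_{t\to\infty}P\{\|x(t)\|\le R\}>0$ for some solution and some $R$.*

*Then there are a stationary state $q$ and a closed convex set $D\subset H$ such that the stationary states are exactly the $q+c$, $c\in D$. In case* (a), *$D=\{0\}$. For almost every $\omega$ there is a nonexpansive retraction $S(\infty,\omega)$ of $C$ onto $q(\omega)+D$ such that, for every state $x$,*
$$x(t)-q(\theta_t\omega)\rightharpoonup S(\infty,\omega)x(\omega)-q(\omega)\quad\text{in probability.}\tag{2.1}$$
*Moreover $S(\infty,\theta_t\omega)S(t,\omega)=S(t,\omega)S(\infty,\omega)$ a.s. for each $t\ge0$.*

*Proof.* In both cases Theorem 1 applies. Almost surely, $S(1,\theta_j\omega)$ is an isometry of $\Lambda(\theta_j\omega)$ onto $\Lambda(\theta_{j+1}\omega)$ for every integer $j$. So each point of $\Lambda(\omega)$ lies on a complete orbit which is in $\Lambda(\theta_j\omega)$ at each integer time $j$. The distance between two of these orbits is nonincreasing and is constant at integer times, hence constant.

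In case (a) it follows that $\Lambda(\omega)$ is a single point $q(\omega)$, which is stationary. In case (b) it follows that $S(t,\omega)$ acts on $\Lambda(\omega)$ as a translation.

We next find a stationary state in case (b). This step is modeled on the theorem that tight additive cocycles are coboundaries [18]. Let $z$ be a measurable selection of $\Lambda$. Since $\|T_tz-T_tx\|\le\|z-x\|\circ\theta_{-t}$, the hypothesis gives $Ee^{-\|T_tz\|^2}\ge\delta>0$ for large $t$. Replacing $z$ by some $T_{t_0}z$, we may assume this for all $t\ge0$. The closed convex hull of $\{\hat z_t:t\ge0\}$ then has a nonzero element $e$ of least norm.

Choose convex combinations $e_n=\sum_i\lambda_{ni}\hat z_{t_{ni}}\to e$, and for $h\ge0$ put $e_n'=\sum_i\lambda_{ni}\hat z_{t_{ni}+h}$. By Theorem 1(a), $\|e_n'\|=\|e_n\|$, so $e_n'\to e$ also. For the same reason, a.s.,
$$\big(e'_n(\theta_h\omega),g(S(h,\omega)y)\big)=(e_n(\omega),g(y))\qquad(y\in\Lambda(\omega)).$$
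Passing to a.s. convergent subsequences, we see that $f_\omega(y)=(e(\omega),g(y))$ satisfies
$$f_{\theta_h\omega}(S(h,\omega)y)=f_\omega(y)\qquad(y\in\Lambda(\omega)).$$

By ergodicity $\beta=\sup_{\Lambda(\omega)}f_\omega$ is constant. It is positive because $Ef_\omega(z(\omega))=(e,\hat z_0)\ge\|e\|^2$. Since $f_\omega(y)\to0$ as $\|y\|\to\infty$, the set
$$B(\omega)=\{y\in\Lambda(\omega):f_\omega(y)>\beta/2\}$$
is nonempty and bounded, and $S(h,\omega)$ maps it onto $B(\theta_h\omega)$. The strongly convex function $y\mapsto\sup_{b\in B(\omega)}\|y-b\|^2$ has a unique minimizer $q(\omega)$ on $\Lambda(\omega)$. By uniqueness, $q$ is stationary.

In both cases, then, $U(t,\omega)$ is translation by $q(\theta_t\omega)-q(\omega)$. The set $\Lambda-q$ is therefore invariant under each $\theta_t$. Applying ergodicity to its distances from a dense sequence of points, we find that it is a.s. a fixed set $D$. Each $q+c$ with $c\in D$ is stationary. Conversely, a stationary state $q'$ lies in $\Lambda$, so $q'-q$ is invariant and hence constant.

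Every solution is bounded in probability, since $\|x(t)-q(\theta_t\omega)\|\le\|x-q\|$. Thus Theorem 1(c) gives (2.1) with $S(\infty,\omega)=W(\omega)$.

Finally, write $D$ as a countable intersection of half-spaces $\{y:(y,w)\le\alpha\}$. Apply Theorem 1(b) with
$$\psi(\omega,z)=\min\{1,((z-q(\omega),w)-\alpha)^+\}.$$
This shows that the limit in (2.1) lies a.s. in $D$. Using a dense sequence of constant states, we conclude that $W(\omega)$ maps $C$ onto $q(\omega)+D$. The commutation relation is (1.1). Q.E.D.

*Remark.* The convergence need not be almost sure, even for independent iterations. On $\ell^2$, with basis $e_0,e_1,\dots$, define the nonexpansive mappings
$$R_+x=(0,x_0,x_1,\dots),\qquad R_-x=\big((x_0^2+x_1^2)^{1/2},x_2,x_3,\dots\big).$$
Let $S(1,\omega)=R_{\omega_0}$, where the $\omega_j$ are independent fair signs. For a complete orbit $u$, the number of leading zeros of $u(0)$ is at least $\omega_{-1}+\dots+\omega_{-n}$ for every $n$. These sums are a.s. unbounded above, so $u(0)=0$, and likewise at every time. Thus $S$ is strict, with $q=0$. But the solution starting at $e_0$ is a reflected random walk on the basis vectors, and it returns to $e_0$ infinitely often.

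*Remark.* "Strict" cannot be replaced by "firm" in (a). Let $\theta$ be an irrational rotation of $\mathbb R/\mathbb Z$, and on $H=\mathbb R$ put $S(1,\omega)x=x+1_{[0,1/2)}(\omega)-\frac12$. This cocycle is firm, and it does not escape, by the Denjoy–Koksma inequality. A stationary state $q$ would make $e^{2\pi iq}$ an eigenfunction of $\theta$ with eigenvalue $-1$, which is impossible.

We turn to semigroups. A monotone operator $A$ is *paramonotone* [16] if $v\in Ax$, $v'\in Ax'$ and $(v-v',x-x')=0$ imply $v\in Ax'$ and $v'\in Ax$. Subdifferentials and strictly monotone operators are examples.

**THEOREM 3.** *Let $A$ be maximal monotone on any real Hilbert space, and let $S$ be its semigroup on $C=\operatorname{Cl}D(A)$.*

(a) *If $A$ is firmly positive, then $S(\infty)x=w\text{-}\lim_{t\to\infty}S(t)x$ exists for all $x\in C$. The mapping $S(\infty)$ is a nonexpansive retraction onto $A^{-1}(0)$, and $S(\infty)S(t)=S(t)S(\infty)=S(\infty)$.*

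(b) *If $A$ is paramonotone, then either $A$ has a zero and the conclusions of* (a) *hold, or $\|S(t)x\|\to\infty$ for all $x\in C$.*

*Proof.* Any two points of $C$ lie in a separable closed convex invariant subset, obtained by repeatedly adjoining orbits and convex combinations. We apply Theorem 1 to such a subset, with $\Omega$ a point.

Since $S(t)$ is affine on $\Lambda$, for $z\in\Lambda$ the function
$$u(t)=\frac1\varepsilon\int_t^{t+\varepsilon}S(s)z\,ds$$
is a $C^1$ orbit in $\Lambda$. The initial points of these orbits are dense in $\Lambda$. By [9], a differentiable orbit lies in $D(A)$, and $-\dot u(t)$ is the element of least norm of $Au(t)$.

(a) Choose the subset to contain $x$ and $y_0$. Then $y_0\in\Lambda$, so $\|u(t)-y_0\|$ is constant and $(\dot u(t),u(t)-y_0)=0$. Firm positivity gives $u(t)\in A^{-1}(0)$. Hence $\Lambda\subset A^{-1}(0)$ and $U(t)=I$.

By Theorem 1(c), $S(t)x$ converges weakly. By Theorem 1(b) and separation, its limit is in $\Lambda$. The remaining assertions follow from the semigroup law and the weak lower semicontinuity of the norm.

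(b) Suppose $\|S(t)x\|\not\to\infty$, and choose the subset to contain $x$. For $u$ as above, $\|u(t+h)-u(t)\|$ is independent of $t$. Differentiating and using paramonotonicity, we find that $-\dot u(t)$ and $-\dot u(t+h)$ both lie in $Au(t)\cap Au(t+h)$. By minimality they are equal. Hence $u(t)=u(0)+tc$ for some $c$.

Since $\|S(t)x-u(t)\|$ is bounded, $c=0$. So $A$ has a zero, and a paramonotone operator with a zero is firmly positive. Q.E.D.

*Remark.* Some hypothesis is needed in (b). The continuous version of Edelstein's example [12], $(S(t)x)_n=1+e^{2\pi it/n!}(x_n-1)$ on complex $\ell^2$, has no fixed point, although $S(k!)0\to0$.

Firm positivity is strictly weaker than demipositivity. On $\mathbb R\oplus\ell^2$ put $A[\sigma,z]=[\sigma-2\|Kz\|,z]$, where $Ke_n=k_ne_n$ and $0<k_n\uparrow1$ strictly. This operator is Lipschitz and strictly monotone, and its only zero is $0$. Yet $x_n=[1,e_n]$ converges weakly to $[1,0]$, while $(Ax_n,x_n)=2-2k_n\to0$.

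## 3. Steepest Descent

In this section $\mathbb T=\mathbb R$ and the flow $\theta$ is jointly measurable. Let $\varphi:H\to(-\infty,+\infty]$ be proper, l.s.c. and convex, and let $f\in L^2(\Omega;H)$. After discarding an invariant null set, $t\mapsto f(\theta_t\omega)$ is locally square integrable. By [5, Theorem 3.6], the equation
$$\dot x(t)+\partial\varphi(x(t))\ni f(\theta_t\omega)\tag{3.1}$$
has a unique solution for each initial value in $C=\operatorname{Cl}D(\varphi)$, of class $W^{1,2}_{\rm loc}$ on $(0,\infty)$. The solution depends nonexpansively on the initial value and continuously on the forcing. So (3.1) defines a contraction cocycle.

**THEOREM 4.** *The conclusions of Theorem* 2 *hold for* (3.1) *under any one of the following conditions:*

(a) *$\liminf_{t\to\infty}P\{\|x(t)\|\le R\}>0$ for some solution and some $R$;*

(b) *$\varphi$ is strictly convex and the cocycle does not escape;*

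(c) *$\liminf_{\|x\|\to\infty}\varphi(x)/\|x\|>E\|f\|$.*

*Proof.* Let $u,v$ be complete orbits at constant distance. Put
$$a=f(\theta_t\omega)-\dot u\in\partial\varphi(u),\qquad b=f(\theta_t\omega)-\dot v\in\partial\varphi(v).$$
Then $(a-b,u-v)=0$ a.e., so the two subgradient inequalities between $u$ and $v$ are equalities. If $\varphi$ is strictly convex this forces $u=v$, which settles (b).

In general it shows that $a,b\in\partial\varphi(u)\cap\partial\varphi(v)$. The chain rule [5, Lemma 3.3] states that, for almost every $t$, $(d/dt)\varphi(u)=(p,\dot u)$ for every $p\in\partial\varphi(u)$, and similarly for $v$. Hence $(a-b,\dot u)=(a-b,\dot v)=0$. Since $a-b=\dot v-\dot u$, we get $\dot u=\dot v$. The cocycle is therefore firm, which settles (a).

For (c) we use the argument of Loynes [17]. Choose $y\in D(\varphi)$, $\alpha>E\|f\|$ and $R>0$ such that $\varphi(x)-\varphi(y)\ge\alpha\|x-y\|$ whenever $\|x-y\|\ge R$. In that region $(d/dt)\|x(t)-y\|\le\|f(\theta_t\omega)\|-\alpha$. The solution starting at $y$ thus satisfies
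$$\|x(t)-y\|\le R+L(\theta_t\omega),\qquad L(\omega)=\sup_{s\ge0}\int_{-s}^0\big(\|f(\theta_r\omega)\|-\alpha\big)\,dr.$$
By Birkhoff's theorem $L<\infty$ a.s., so (a) holds. Q.E.D.

When $f=0$ and $\varphi$ has a minimum, this is the weak convergence of steepest descent proved in [6]. The forcing can also be white noise, and then strict monotonicity can replace the gradient structure.

**THEOREM 5.** *Let $A:H\to H$ be Lipschitz and strictly monotone. Let $B$ be an $H$-valued Wiener process with trace-class, possibly degenerate, covariance. For the equation*
$$dx+Ax\,dt=dB$$
*exactly one of the following holds.*

(a) *Every solution tends to infinity in norm, in probability.*

(b) *There is a unique stationary state $q$, and $x(t)-q(\theta_t\omega)\rightharpoonup0$ in probability for every solution. The law of $q$ is the unique invariant probability measure of the equation.*

*Proof.* Take $\Omega$ to be two-sided Wiener space, with the ergodic shift $\theta_t\omega=\omega(t+\cdot)-\omega(t)$. The equation $x(t)=x(0)-\int_0^tAx(s)\,ds+\omega(t)$ is solved path by path. The difference of two solutions is $C^1$, and
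$$\tfrac12(d/dt)\|x-y\|^2=-(Ax-Ay,x-y).$$
So we have a strict contraction cocycle. Theorem 2 gives the alternative, except for the statement about invariant measures. The two cases exclude each other because a stationary solution does not escape.

For a constant state $x$ we have $T_tx\rightharpoonup q$ in probability. Hence $q$ depends only on the past of the noise, and its law is invariant. If $m$ is any invariant probability measure, dominated convergence gives
$$\int e^{i(x,w)}\,m(dx)=\lim_{t\to\infty}\int E\,e^{i(S(t,\omega)x,\,w)}\,m(dx)=E\,e^{i(q,w)}$$
for every $w\in H$. Thus $m$ is the law of $q$. Q.E.D.
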